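# Trust-Proof Forecasters with Asymptotically Optimal Regret in Binary Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A malicious expert can often do more harm to a learning system by first giving good advice. We show that this opportunity can be removed at no asymptotic cost in worst-case regret. Call a forecaster trust-proof if improving any recommendation, with the outcomes and all other recommendations fixed, never increases its accumulated loss. If the outcomes and the honest experts do not react to the attack, then against such a forecaster lying at every step is optimal for every coalition, on every sample path. For binary outcomes, absolute loss, $K$ experts and a known horizon $N$, we construct a deterministic trust-proof forecaster with regret at most $\sqrt{(N/2)\ln K}+21\ln K$. The leading constant is the best possible for any forecaster. We also obtain regret $O(\sqrt{N\ln K})$ for all bounded losses and $\frac12\ln K$ for the square loss with binary outcomes, using randomized forecasters that are trust-proof in expectation. In contrast, for absolute loss, every trust-proof weighted average of two experts whose weights depend only on the time and on the difference of the experts' accumulated losses has regret $\Omega(N^{2/3})$.**

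## I. INTRODUCTION

A system that learns from experts gives more influence to those who have been right. An expert who wants to sabotage the system can exploit this: he gives correct recommendations, collects influence, and spends it on lies. Good advice then becomes part of an attack.

Truong and Kiyavash [1] formulated this problem for the multiplicative weights forecaster with one honest and one malicious expert. They proved that trust is worthless under logarithmic loss, where the best attack is to lie at every step. Under absolute loss, their experiments indicated that the attacker should earn trust first. Later work confirmed this and showed that the advantage over constant lying grows linearly with the horizon [2], [3], [4].

These results concern one forecaster, and they leave a basic question open. Is the value of trust a defect of that forecaster, or must every forecaster that learns at the optimal rate reward a patient attacker? There is reason to expect the latter. Under absolute loss, every cycle in which an expert gains and then loses weight costs the system something, and a fast learner has to move its weights.

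We prove that the defect can be removed. We call a forecaster *trust-proof* if its accumulated loss is a nondecreasing function of every expert's loss at every round. This is stronger than optimality of lying in the model of [1]. As long as the outcomes and the honest experts do not react to the attack, it makes lying optimal for any coalition, against arbitrarily correlated honest experts, even if the attackers know the future. The worst attack can then be evaluated by one run of the forecaster, with no dynamic program.

Our main result is a deterministic trust-proof forecaster for binary outcomes, absolute loss and a known horizon, with regret at most

$$\sqrt{(N/2)\ln K}+21\ln K .$$

As $N\to\infty$ and then $K\to\infty$, this matches the minimax regret of unrestricted forecasters, including the constant. The forecaster keeps the logarithmic-loss weights of [1] and shrinks their vote towards $1/2$. The amount of shrinkage depends on the path of the total weight, through its high-water mark. We also prove that rules based only on the time and the experts' current standing cannot do the job: for two experts, a trust-proof weighted average of this kind has regret $\Omega(N^{2/3})$.

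Section II reviews earlier work, and Section III defines the model. Section IV presents the forecaster and bounds its regret. Section V proves that it is trust-proof and derives the optimal attack. Section VI treats other losses and proves the lower bound. Section VII concludes.

## II. RELATED WORK

Truong et al. [2] extended [1] and established threshold policies for two experts under discounted absolute loss. Etesami et al. [3] showed that lying is asymptotically optimal for an attacker who must fix his actions in advance. Bayraktar et al. [4] showed that an adaptive attacker does linearly better. They also observed that a decreasing learning rate brings the long-run average loss down to that of the honest expert. This is the closest earlier defence. It limits the damage, but by our Theorem 5 it is not trust-proof for large $N$. In general repeated games, Assos et al. [5] proved that optimizing against multiplicative weights is computationally hard. To our knowledge, no trust-proof forecaster with regret $O(\sqrt{N\ln K})$ was known for absolute loss.

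Roughgarden and Schrijvers [6] and Freeman et al. [7] designed forecasters for experts who seek to maximize their own weight, rather than the loss of the system. Amir et al. [8] bounded the regret in terms of a corruption budget. The monotone learners of Bousquet et al. [9] improve as the sample grows, which is a different requirement from ours.

We borrow several tools. The minimax regret for absolute loss is due to Cesa-Bianchi et al. [10]; see also [11]. The use of a running maximum in Section IV comes from the Azéma–Yor martingales [12], and related strategies appear in game-theoretic probability [13]. Section VI-A modifies the fixed-share update of Herbster and Warmuth [14]. Section VI-B is a short consequence of Vovk's aggregating algorithm [15].

## III. PROBLEM FORMULATION

There are $K\ge2$ experts and $N$ rounds. At round $k$, expert $i$ recommends $x_k^i\in[0,1]$, the forecaster predicts $\hat y_k\in[0,1]$, and the outcome $y_k\in\{0,1\}$ is revealed. For a loss function $l$, write

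$$l_k^i=l(x_k^i,y_k),\qquad L_n^i=\sum_{k\le n}l_k^i,\qquad F_n=\sum_{k\le n}l(\hat y_k,y_k).$$

For a randomized forecaster, $F_n$ denotes the expectation over its own randomization. The *regret* is the supremum of $F_N-\min_iL_N^i$ over all recommendations and outcomes.

Except in Sections VI-A and VI-B, the loss is absolute: $l(\hat y,y)=|\hat y-y|$. For this loss, the smallest regret $R^*_{N,K}$ of any forecaster satisfies [10], [11]

$$\lim_{K\to\infty}\ \liminf_{N\to\infty}\ \frac{R^*_{N,K}}{\sqrt{(N/2)\ln K}}=1. \tag{1}$$

**Definition 1.** *A forecaster is trust-proof if the following holds for every sequence of outcomes. Whenever the recommendations are changed so that no $l_k^i$ decreases, none of $F_1,\dots,F_N$ decreases.*

In an attack, a coalition of experts knows the outcomes and chooses its recommendations to maximize the expected loss of the forecaster. The outcomes and the remaining recommendations follow an arbitrary random process. As in [1], this process does not react to the coalition or to the predictions. The *greedy policy* is the one in which every member of the coalition lies, that is, recommends $1-y_k$, at every round.

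It is convenient to score a recommendation by

$$c_k^i=1-2l_k^i=(2x_k^i-1)(2y_k-1)\in[-1,1].$$

## IV. EFFECTS OF THE HIGH-WATER MARK ON THE LOSS

Fix $0<\eta\le 1/20$, and define

$$\lambda=20\eta^2,\qquad \rho(b)=b-1-(1+\eta)\ln b .$$

The function $\rho$ is convex, with $\rho'(b)=-(1+\eta-b)/b$. It decreases strictly on $(0,1+\eta]$, tends to infinity at $0$, and vanishes at $1$.

---

**Algorithm 1** The high-water mark forecaster

**Initialize:** $p_0^i=1/K$ for all $i$, and $Z_0=M_0=b_0=1$.

**for** each round $k=1,\dots,N$ **do**

*Prediction:*

$$\hat y_k=\frac{1-b_{k-1}}2+b_{k-1}\,\frac{\sum_ip_{k-1}^ix_k^i}{Z_{k-1}} .$$

*Update of the weights:*

$$p_k^i=p_{k-1}^i(1+\eta c_k^i),\qquad Z_k=\sum_ip_k^i .$$

*Update of the high-water mark:*

$$M_k=\max\{e^{-\lambda}M_{k-1},Z_k\},\qquad \sigma_k=\lambda+\ln\frac{M_k}{M_{k-1}}\ \ge0 .$$

*Update of the stake:* put $v_k=b_{k-1}Z_k/Z_{k-1}$, and let $b_k\in(0,v_k]$ solve

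$$\rho(b_k)=\rho(v_k)+\eta\sigma_k. \tag{2}$$

**end for**

---

Each round takes $O(K)$ operations and the solution of one scalar equation. For binary recommendations, the weights are, up to a common factor, those that [1] uses for logarithmic loss with $\epsilon=(1-\eta)/2$.

Define the *gain* $G_n=\eta(n-2F_n)$. Since $1-2|\hat y_k-y_k|=(2\hat y_k-1)(2y_k-1)$ for $\hat y_k\in[0,1]$, the prediction rule gives

$$G_k-G_{k-1}=b_{k-1}\Big(\frac{Z_k}{Z_{k-1}}-1\Big)=v_k-b_{k-1}. \tag{3}$$

The following picture motivates the algorithm and is not used in the proofs. Suppose that $Z$ moved continuously, $M$ were its running maximum, and the stake were $Z/M$. The gain would then be the Azéma–Yor expression $\ln M+Z/M-1$. This is at least $\ln Z$, which gives small regret. It is also nondecreasing in both $Z$ and $M$, and better advice raises both. In discrete time, however, $Z$ overshoots its maximum. The overshoots add terms that can favour an attacker and that accumulate at the order of the regret itself. Equation (2) and the slow decay of $M_k$ neutralize these terms at a cost of only $O(\eta^2)$ per round.

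**Lemma 1.** *Algorithm 1 is well defined, and for every $k$:*

- **(P1)**: $0<b_k\le Z_k/M_k\le1$.
- **(P2)**: $\rho(b_k)=G_k-\ln Z_k+\eta\ln(M_k/Z_k)+\eta\lambda k$.

*Proof.* We use induction. Both properties hold at $k=0$. Assume them at $k-1$. Then $\hat y_k\in[0,1]$ and $v_k\le1+\eta$, so (2) has a unique solution in $(0,v_k]$. Moreover, $v_k\le Z_k/M_{k-1}$.

- If $\sigma_k=0$, then $b_k=v_k\le Z_k/M_{k-1}\le Z_k/M_k$.
- If $\sigma_k>0$, then $M_k=Z_k$ and $\ln v_k\le\sigma_k$. Hence
$$\rho(b_k)=(v_k-1-\ln v_k)+\eta(\sigma_k-\ln v_k)\ge0,$$
which gives $b_k\le1=Z_k/M_k$.

This proves (P1). By (2) and (3),

$$\rho(b_k)-\rho(b_{k-1})=G_k-G_{k-1}-(1+\eta)\ln\frac{Z_k}{Z_{k-1}}+\eta\sigma_k .$$

This is also the increment of the right side of (P2). □

**Theorem 1.** *For binary outcomes and absolute loss, Algorithm 1 with $\eta=\min\{1/20,\sqrt{2\ln K/N}\}$ has regret at most*

$$\sqrt{(N/2)\ln K}+21\ln K .$$

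*Proof.* By (P1), $\rho(b_N)\ge-\eta\ln b_N\ge\eta\ln(M_N/Z_N)$. Hence (P2) gives

$$G_N\ge\ln Z_N-\eta\lambda N .$$

For $|c|\le1$ we have $\ln(1+\eta c)\ge\eta c-\eta^2/2-\eta^3/2$. Therefore, for every expert $i$,

$$\ln Z_N\ge\ln p_N^i\ge\eta(N-2L_N^i)-\ln K-\tfrac12N(\eta^2+\eta^3).$$

Combining the two inequalities,

$$F_N-L_N^i\le\frac{\ln K}{2\eta}+\frac{\eta N}4+\frac{41}4\eta^2N. \tag{4}$$

If $N\ge800\ln K$, the right side equals $\sqrt{(N/2)\ln K}+20.5\ln K$. Otherwise $\eta=1/20$, and it equals

$$\frac N{40}+10\ln K+\frac{21N}{1600}\le\sqrt{(N/2)\ln K}+20.5\ln K. \qquad\square$$

## V. OPTIMAL POLICY FOR ABSOLUTE LOSS

Call round $k$ a *record* if $\sigma_k>0$, and count round $0$ as a record. Equivalently, $k$ is a record if $e^{\lambda k}Z_k>e^{\lambda j}Z_j$ for all $j<k$. At a record, $M_k=Z_k$. At any other round, $b_k=v_k$.

Let $s$ be a record, and let $t>s$ be such that no record lies strictly between $s$ and $t$. Throughout this section we write

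$$n=t-s,\qquad z=\frac{Z_t}{Z_s}-1,\qquad b=b_s,\qquad D=1+\eta-b .$$

For $s\le k<t$, we have $b_k=bZ_k/Z_s$. Thus (3) telescopes, and

$$v_t=b(1+z),\qquad G_t=G_s+bz. \tag{5}$$

Also, $Z_{t-1}\le M_{t-1}=e^{-\lambda(n-1)}Z_s$, which implies

$$1+z\le(1+\eta)e^{-\lambda(n-1)},\qquad\text{and so}\qquad z\le\eta\le D. \tag{6}$$

If $t$ is not a record, then $z<0$. If $t$ is a record, then $\sigma_t=\ln(1+z)+\lambda n$.

The next lemma bounds from below the cut in the stake at a record.

**Lemma 2.** *Suppose that $t$ is a record and $z>0$. Then $\theta:=1-2\eta n\ge4/5$, and*

$$v_t-b_t\ge\frac{\eta bz}{\theta D}. \tag{7}$$

*Proof.* Put $u=\eta n$. Since $z>0$, (6) gives $\lambda(n-1)<\eta$. Hence $u\le1/20+\eta\le1/10$ and $\theta\ge4/5$. Using $0<z\le\eta$,

$$\sigma_t\ge z-\tfrac12\eta^2+20\eta^2n\ge z(1+15u).$$

Since $\theta^3\ge1-6u$, it follows that

$$\theta^3\sigma_t\ge z(1+9u-90u^2)\ge z. \tag{8}$$

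By (2) and the convexity of $\rho$,

$$\eta\sigma_t=\rho(b_t)-\rho(v_t)\le(v_t-b_t)\,\frac{1+\eta-b_t}{b_t}. \tag{9}$$

Suppose that (7) fails. As $\eta\le D$, we then have $v_t-b_t<bz/\theta$. By (5), this means

$$b-b_t<bz\,\frac{1-\theta}{\theta}.$$

Since $bz\le D$, we obtain $1+\eta-b_t<D/\theta$. Since $z\le\theta$, we also obtain $b_t>\theta b$. Substituting these two bounds in (9) and using (8),

$$v_t-b_t>\frac{\eta\sigma_t\theta^2b}{D}\ge\frac{\eta bz}{\theta D}.$$

This contradicts the failure of (7). □

**Theorem 2.** *For binary outcomes, absolute loss and every $0<\eta\le1/20$, Algorithm 1 is trust-proof.*

*Proof.* The gains depend only on the scores $c_k^i$, and these can be changed one at a time. So fix all scores except $c=c_\tau^j$. We must show that every $G_k$ is nondecreasing in $c\in[-1,1]$.

All quantities in Algorithm 1 are continuous in $c$. Each $Z_k$ is affine in $c$. After removing finitely many points, we can therefore split $[-1,1]$ into open intervals on each of which the set of records is constant. At a record $s$, (P2) reads

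$$\rho(b_s)=G_s-\ln Z_s+\eta\lambda s, \tag{10}$$

and $\rho'(b_s)\ne0$ because $b_s\le1$. By (5), (10) and induction, the stakes and gains are differentiable on each interval. It suffices to show that the derivatives of the gains are nonnegative there. Write

$$g_k=\frac{dG_k}{dc},\qquad a_k=\frac{d\ln Z_k}{dc}.$$

We have $a_k=0$ for $k<\tau$, and

$$a_k=\frac{\eta}{1+\eta c}\cdot\frac{p_k^j}{Z_k}>0\qquad\text{for }k\ge\tau .$$

The weight $p^j$ is multiplied by at least $1-\eta$ in each round. So, with $s$ and $t$ as above,

$$a_t\ge\frac{(1-\eta)^n}{1+z}\,a_s\ge(1-\eta)^{n+1}a_s\ge(1-2\eta n)\,a_s. \tag{11}$$

This holds trivially when $a_s=0$.

For a record $s$, define

$$J_s=g_s-b_sa_s .$$

Differentiating (10) gives

$$\frac{db_s}{dc}=\frac bD\,(a_s-g_s)=\frac bD\big((D-\eta)a_s-J_s\big).$$

Differentiating (5) then gives

$$\begin{aligned}
g_t&=g_s+z\,\frac{db_s}{dc}+b(1+z)(a_t-a_s)\\
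&=\Big(1-\frac{bz}D\Big)J_s+v_ta_t-\frac{\eta bz}D\,a_s .
\end{aligned} \tag{12}$$

We prove by induction that $J_s\ge0$ at every record.

- *Base case:* $g_0=a_0=0$, so $J_0=0$.
- *Induction step:* Assume $J_s\ge0$, and let $t$ be the next record. By (12),
$$J_t=\Big(1-\frac{bz}D\Big)J_s+\Big[(v_t-b_t)a_t-\frac{\eta bz}D\,a_s\Big].$$
The first term is nonnegative by (6). If $z\le0$, the bracket is nonnegative because $b_t\le v_t$. If $z>0$, it is nonnegative by Lemma 2 and (11).

At a record $t$, it follows that $g_t=J_t+b_ta_t\ge0$. If $t$ is not a record, let $s$ be the last record before it. Then $z<0$, so all three terms of (12) are nonnegative. Thus $g_t\ge0$ at every round. □

By (1), Theorems 1 and 2 show that trust-proof forecasters have the same asymptotic minimax regret as unrestricted ones. They also solve the attacker's problem.

**Corollary 1.** *Let any coalition attack Algorithm 1 in the model of Section III. From every history and on every sample path, the greedy policy maximizes $F_1,\dots,F_N$ simultaneously, even among policies that know the future. It also maximizes the discounted loss for every discount factor $\beta\in(0,1]$.*

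*If $\eta$ is chosen as in Theorem 1 and some honest expert recommends $y_k$ with probability at least $\mu$ at each round, then the expected loss under any attack is at most*

$$(1-\mu)N+\sqrt{(N/2)\ln K}+21\ln K .$$

*Proof.* Fix the outcomes and the honest recommendations. Replacing the remaining recommendations of the coalition by lies decreases no $l_k^i$, so Theorem 2 applies. The discounted loss equals $\beta^NF_N+\sum_{k<N}(\beta^k-\beta^{k+1})F_k$, a nonnegative combination of the $F_k$. The last claim follows from Theorem 1 by taking expectations. □

## VI. RESULTS FOR OTHER LOSSES AND FORECASTERS

### A. Bounded losses

Algorithm 1 relies on the neutral prediction $1/2$. We now give a forecaster that needs no such prediction. In this subsection the outcomes and recommendations may lie in any sets, and $l$ is any loss with values in $[0,1]$. For $0<\eta\le1/2$, let

$$\phi(w)=(1-\eta)\big(1+\eta(1-w)\big).$$

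---

**Algorithm 2** The sharing forecaster

**Initialize:** $p^i=1/K$ for all $i$.

**for** each round **do**

*Prediction:* Follow expert $i$ with probability $p^i/P$, where $P=\sum_ip^i$.

*Update:* Observe the losses $l^i$, and put

$$\bar l=\frac1P\sum_ip^il^i,\qquad Q=P\big(e^{-\eta\bar l}-\phi(\bar l)\big).$$

Replace each $p^i$ by $\phi(l^i)p^i+Q/K$.

**end for**

---

The shared amount $Q$ is chosen so that the total weight records the forecaster's own loss exactly.

**Theorem 3.** *For every loss with values in $[0,1]$, Algorithm 2 is trust-proof in expectation. With $\eta=\min\{1/2,\sqrt{\ln K/N}\}$, its regret is at most $\frac73\sqrt{N\ln K}$. For binary outcomes and absolute loss, both statements also hold for the deterministic weighted average with the same weights.*

*Proof.* Since $\phi$ is affine, $Q=Pe^{-\eta\bar l}-\sum_i\phi(l^i)p^i$. For positive weights,

$$\frac{\partial Q}{\partial l^j}=\eta p^j\big(1-\eta-e^{-\eta\bar l}\big)\le0,$$

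$$\frac{\partial Q}{\partial p^j}=\Big[e^{-\eta\bar l}(1-\eta+\eta\bar l)-(1-\eta)\Big]+\eta(1-l^j)\big(e^{-\eta\bar l}-1+\eta\big).$$

The last term is nonnegative. So is the bracket: the inequality $(1-\eta)e^{\eta w}\le1-\eta+\eta w$ holds at $w=0$ and $w=1$, and hence on $[0,1]$ by convexity. Because $Q$ is homogeneous of degree one in the weights, Euler's identity gives $Q\ge0$. The weights therefore stay positive.

Every new weight is thus nondecreasing in all old weights and nonincreasing in all losses. By induction, the total weight $P_n$ after round $n$ is nonincreasing in every $l_k^i$. Each update multiplies $P$ by $e^{-\eta\bar l}$, so

$$P_n=e^{-\eta F_n}.$$

Hence the forecaster is trust-proof.

By concavity, $\ln\phi(w)\ge\ln(1-\eta^2)-w\ln(1+\eta)\ge-\frac43\eta^2-\eta w$ on $[0,1]$. Since $P_N\ge\frac1K\prod_k\phi(l_k^i)$,

$$F_N-L_N^i\le\frac{\ln K}\eta+\frac43\eta N .$$

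This gives the regret bound when $\ln K\le N/4$. Otherwise the bound exceeds $N$ and is trivial. Finally, for binary outcomes, the absolute loss of the weighted average equals $\bar l$. □

### B. Square loss and other mixable losses

We return to binary outcomes. Let recommendations and predictions lie in a compact interval, on which $l(\cdot,0)$ is continuous and nondecreasing and $l(\cdot,1)$ is continuous and nonincreasing. The loss is *$\eta$-mixable* if, for all recommendations $x^i$ and every probability vector $w$, some prediction $q$ satisfies

$$l(q,y)\le m_y:=-\frac1\eta\ln\sum_iw^ie^{-\eta l(x^i,y)},\qquad y=0,1 .$$

The square loss on $[0,1]$ is $2$-mixable [15], [11]. Randomization makes this case easy, because the forecaster can incur exactly $m_y$.

**Theorem 4.** *For every $\eta$-mixable loss as above, some randomized forecaster is trust-proof in expectation and has regret at most $(\ln K)/\eta$.*

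*Proof.* Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the pairs $(l(q,0),l(q,1))$, which is compact. By mixability and Jensen's inequality, there are $\alpha,\gamma\in\mathcal C$ with $\alpha\le m\le\gamma$ coordinatewise, where $m=(m_0,m_1)$.

We claim that $s\cdot m\le\max_{\xi\in\mathcal C}s\cdot\xi$ for every $s\in\mathbb R^2$. If $s\ge0$, compare $m$ with $\gamma$. If $s\le0$, compare it with $\alpha$. If the coordinates of $s$ have opposite signs, one endpoint of the interval maximizes both $s_0l(q,0)$ and $s_1l(q,1)$, and we compare $m$ with the loss pair of that endpoint. The claim follows, and hence $m\in\mathcal C$.

So some distribution on predictions has expected loss exactly $m_y$ for both outcomes. Use it at round $k$ with $w^i\propto e^{-\eta L_{k-1}^i}$. The losses telescope to

$$F_n=-\frac1\eta\ln\Big(\frac1K\sum_ie^{-\eta L_n^i}\Big),$$

which proves both statements. □

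### C. Forecasters based on accumulated losses

Consider two experts and absolute loss. Call a forecaster *lead-based* if it predicts

$$\hat y_k=f_k(m)x_k^1+(1-f_k(m))x_k^2,\qquad m=L_{k-1}^2-L_{k-1}^1,$$

for some functions $f_k$ with values in $[0,1]$. These functions may depend on $N$. The class contains multiplicative weights with any predetermined learning rates. It also contains follow-the-regularized-leader and, in expectation, follow-the-perturbed-leader, with predetermined regularizers and noise laws.

**Theorem 5.** *There is an absolute constant $\kappa>0$ such that every trust-proof lead-based forecaster has regret at least $\kappa N^{2/3}$.*

*Proof.* We use only binary recommendations. Denote a round by a pair of letters, $T$ for truth and $L$ for a lie, with expert 1 first. At lead $m$ in round $k$:

| Round | Loss of the forecaster | New lead |
|---|---|---|
| $TT$ | $0$ | $m$ |
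| $LT$ | $f_k(m)$ | $m-1$ |
| $TL$ | $1-f_k(m)$ | $m+1$ |
| $LL$ | $1$ | $m$ |

The regret is at least $1/2$, so we may round it up to an integer $R$ and assume that $N$ is large. Put $n=\lfloor N/4\rfloor$ and $H=32R$. We may also assume $H<n$.

Let $A_k(m)$ be the loss in rounds $k,\dots,N$ if the lead starts at $m$ and all these rounds are $LT$. Define $B_k(m)$ in the same way with $TL$. If $|m|<k$, the lead $m$ can be reached using $|m|$ disagreements and otherwise only $TT$. The regret bound then gives

$$0\le A_k(m),\,B_k(m)\le R+|m|. \tag{13}$$

Define

$$W(m)=\sum_{k=n+1}^{2n}f_k(m)\in[0,n],\qquad S(m)=W(m+1)-W(m).$$

*Small regret forces $S$ to vary.* Summing (13) at $m=0$ over $k\le2n$ gives

$$\sum_{j=1}^nW(-j)\le2nR,\qquad\sum_{j=1}^n\big(n-W(j)\big)\le2nR .$$

So $W\le n/4$ somewhere in $[-8R,-1]$, and $W\ge3n/4$ somewhere in $[1,8R]$. Between these points, $S$ takes a value of at least $n/(32R)$. On the other hand, the average of $S$ over $[-H,H-1]$ is at most $n/(64R)$. Hence

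$$\max_{|m|\le H}S(m)-\min_{|m|\le H}S(m)\ge\frac n{64R}. \tag{14}$$

*Trust-proofness forces $S$ to be nearly constant.* Fix $-H<m\le H$ and a history with lead $m$ before round $n$. For a continuation $\omega$ over rounds $n+1,\dots,N$, let $\Delta(\omega)$ be its loss from lead $m$ minus its loss from lead $m-1$. Comparing $TT$, $LT$ and $LL$ at round $n$, Definition 1 gives

$$0\le f_n(m)-\Delta(\omega)\le1 .$$

Thus any two values of $\Delta$ differ by at most $1$.

For a parity $\pi\in\{0,1\}$, consider the following *oscillation*. It plays $TL,LT$ in rounds $r,r+1$ for every $r\in[n+1,2n]$ of parity $\pi$, and it plays $TT$ otherwise. It restores the lead, and its loss from lead $m$ is

$$O_\pi(m)=\sum_r\big[1-f_r(m)+f_{r+1}(m+1)\big].$$

Fix $k\in[2n+2,3n+1]$. Take two continuations, one playing $LT$ and the other $TL$ from round $k$ on. Before round $k$, let one of them oscillate and the other play only $TT$. The two ways of making this choice yield

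$$\begin{aligned}
|O_\pi(m)-O_\pi(m-1)|&\le1-A_k(m)+A_k(m-1)+B_k(m)-B_k(m-1)\\
&=f_k(m-1)-f_k(m)\\
&\quad+A_k(m-1)-A_{k+1}(m-1)+B_k(m)-B_{k+1}(m).
\end{aligned}$$

The equality uses $A_k(m)=f_k(m)+A_{k+1}(m-1)$ and $B_k(m-1)=1-f_k(m-1)+B_{k+1}(m)$.

Average over the $n$ values of $k$, and then sum over $m$. The terms in $A$ and $B$ telescope in $k$, and those in $f$ telescope in $m$. By (13),

$$\sum_{-H<m\le H}|O_\pi(m)-O_\pi(m-1)|\le1+\frac{4H(R+H)}n. \tag{15}$$

Finally,

$$O_0(m)+O_1(m)=n+S(m)+f_{2n+1}(m+1)-f_{n+1}(m+1).$$

Combining this identity with (14) and (15),

$$\frac n{64R}\le4+\frac{8H(R+H)}n=4+\frac{8448R^2}n .$$

One of the two terms on the right is at least half of the left side. In either case $R=\Omega(n^{2/3})$. □

## VII. CONCLUSIONS AND REMARKS

The optimality of constant lying, found in [1] for logarithmic loss, can be obtained by design for absolute loss. For binary outcomes and a known horizon, Algorithm 1 makes lying optimal for every coalition in a non-reacting environment, while attaining the asymptotic minimax regret. Lead-based forecasters, including multiplicative weights, cannot be trust-proof at this rate of regret.

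Trust-proofness removes the advantage of a clever attacker over a crude one, but it does not make the crude attacker harmless. Constant lying is now the worst case, so the forecaster cannot treat it as an easy instance.

If the horizon is unknown, restarting Algorithm 2 on blocks of doubling length gives regret $O(\sqrt{N\ln K})$ at all times. The result is still trust-proof, because its loss is the sum of the losses of the blocks.

Two questions remain open. We do not know whether the constant of Theorem 1 can be reached by a trust-proof forecaster that always predicts a weighted average of the recommendations. We also do not know whether the square-loss bound of Theorem 4 can be reached without randomization.
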